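# Randomized Approximation and Error Certification for Generalized Lyapunov Equations without Low Rank or Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for large generalized Lyapunov equations (GLEs) rely on a low-rank solution, and their error can be certified cheaply when the leading coefficient is dissipative. We give randomized algorithms that need neither property. We prove that $\ell$ steps of the stationary iteration, resampled to $O(\ell/\varepsilon^2)$ Gaussian columns per step, reproduce any fixed nonnegative linear functional of the iterate to relative accuracy $\varepsilon$ with high probability. We use this to verify stability, to approximate the solution, and to bound the error of any given low-rank approximation.

The cost is nearly linear in the dimension under the following conditions: the leading coefficient is Hurwitz and has bounded bandwidth or treewidth, the other coefficients are sparse, the numbers of terms and inputs and the ranks involved are small, and the iteration contracts within polylogarithmically many steps. The cost is polynomial in $1/\varepsilon$ and polylogarithmic in the conditioning. For arbitrary sparsity patterns, certification reduces to low-rank solves of standard Lyapunov equations. Two reductions show that dropping the width restriction, or improving the dependence on $\varepsilon$ to a polylogarithmic one, would give nearly linear time detection of short cycles in sparse graphs.

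## 1. Introduction

We consider the *generalized Lyapunov equation* (GLE)

$$
AX+XA^{T}+\sum_{j=1}^{M}N_jXN_j^{T}+BB^{T}=0, \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz, the matrices $N_j\in\mathbb R^{n\times n}$ have $z$ nonzero entries in total, and $B\in\mathbb R^{n\times m}$ is nonzero. Its solution is the Gramian of a bilinear or stochastic system [4]. For a switched linear system with modes $A_j$, one takes $A=A_1$ and lets $N_j$ be a multiple of $A_j-A_1$. The resulting Gramians are used for balancing-based model reduction [20].

Manucci and Unger [18] showed that numerical errors in $X$ can invalidate the guarantees of this reduction. They derived a rigorous stopping criterion for the stationary iteration of [23], which requires a contraction factor and the smallest singular value of the Lyapunov operator. For strictly dissipative $A$ they bound the latter in linear time, whereas their general estimate costs $O(n^2)$ operations. They leave open whether efficiency and certification can be achieved together in general, even when all $N_j$ vanish.

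A second obstacle is that $X$ need not be close to a matrix of low rank. For example, if $N_j=0$, $B=e_1$, and $A+\frac12e_1e_1^T$ is skew-symmetric, tridiagonal and irreducible, then $X=I$. We address both obstacles.

### 1.1. Main contributions

Our first contribution is a randomized form of the stationary iteration. Each iterate is replaced by the sample covariance of $r$ Gaussian vectors. After $\ell$ steps, every fixed nonnegative linear functional has relative error of order $\sqrt{\ell/r}$, independently of the dimension, the rank, and any transient growth (Theorem 3.1).

Second, we turn this into a self-validating solver (Theorem 3.3). It receives guesses $k$ and $\kappa$ for the number of steps in which the iteration contracts and for the conditioning. Wrong guesses may cause it to reject, but it returns a wrong answer only with a prescribed small probability. The solver also certifies any low-rank approximation $\tilde X$, by computing an upper bound for $\|X-\tilde X\|_2$ (Theorem 4.1). If the residual is semidefinite, this bound is within a factor $1+\varepsilon$ of the nuclear-norm error.

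Third, we bound the cost. Let $A$ be any Hurwitz matrix of bandwidth $w$, or with a given tree decomposition of width less than $w$. The $N_j$ may have any sparsity pattern. Then $\operatorname{tr}X$ is computed to relative accuracy $\varepsilon$ in

$$
\tilde O\Big(k\,n\,\big(w+m+Mk\varepsilon^{-2}\big)^2+k^2\varepsilon^{-2}z\Big)
$$

bit operations, where $\kappa$ enters only through logarithms (Theorem 5.4). Certifying an approximation of rank $\tilde r$ costs the same, with $m+(M+2)\tilde r$ in place of $m$. Under the rescaling used in [18], one has $k=O(\log n)$. This answers the question of [18] for randomized algorithms and matrices of bounded width. For arbitrary $A$, certification needs $\tilde O(k)$ calls to any low-rank Lyapunov solver that reaches the requested residuals (Proposition 4.2).

Finally, Theorem 6.1 gives conditional evidence that two of our restrictions are necessary: the restriction on the width, and the polynomial dependence on $1/\varepsilon$.

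### 1.2. Literature review and state-of-the-art

Low-rank methods for (1.1), and conditions for singular value decay, are studied in [3, 9, 15, 23]. Hierarchical formats go beyond low rank. Their guarantees require, for instance, well-separated numerical ranges [19] or symmetric coefficients [7].

The sensitivity of the Lyapunov equation is governed by its solution for the right-hand side $I$ [13]. Estimating a norm from one random probe goes back to [11, 16]. Proposition 4.2 combines these two ideas.

The mechanism behind Theorem 3.1 is related to recursive and tensor-train sketches [1, 21] and to variance bounds for particle approximations [8]. We are not aware of an earlier use for GLEs.

The sampler in Section 5 combines nested dissection [12] with reduced bases on subdomains, as in multilevel substructuring [5]. It refines frequency intervals as the subdomains grow, as butterfly algorithms do [6]. The trace count in Lemma 5.1 follows Landau [17].

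### 1.3. Organization of the manuscript

Section 2 fixes the setting. Section 3 analyzes the resampled iteration, and Section 4 derives the error certificate. Section 5 proves the complexity bound, and Section 6 contains the two reductions. Dense computations and rounding errors are treated in the appendix.

### 1.4. Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The $i$-th largest eigenvalue is $\lambda_i$, and $|Y|=(Y^2)^{1/2}$ for symmetric $Y$. The submatrix of $P$ with rows $U$ and columns $S$ is $P[U,S]$. The symbol $\tilde O$ hides fixed powers of the bit length of the entries, and of the logarithms of all parameters and reciprocal tolerances.

## 2. Preliminaries

### 2.1. Stability of the GLE

On real symmetric matrices, define

$$
\mathcal L(Y)=AY+YA^T,\quad \Pi(Y)=\sum_jN_jYN_j^T,\quad \mathcal S=-\mathcal L^{-1},\quad \mathcal T=\mathcal S\Pi .
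$$

We have

$$
\mathcal S(G)=\frac1{2\pi}\int_{\mathbb R}(\mathrm i\omega I-A)^{-1}G(\mathrm i\omega I-A)^{-*}\,d\omega. \tag{2.1}
$$

The maps $\Pi,\mathcal S,\mathcal T$ are *positive*, that is, they preserve positive semidefiniteness. Every positive map $\mathcal P$ satisfies

$$
\|\mathcal P(Y)\|_*\le\operatorname{tr}\mathcal P(|Y|)\le\|Y\|_2\operatorname{tr}\mathcal P(I). \tag{2.2}
$$

If the spectral radius satisfies $\rho(\mathcal T)<1$, then $X=\sum_{i\ge0}\mathcal T^i\mathcal S(BB^T)$. The partial sums are the stationary iterates.

Throughout, $k\ge1$ is an integer and $\kappa\ge\max\{2,n,k,\|A\|_F,\sum_j\|N_j\|_F^2\}$.

**Definition 2.1.** The GLE is *$(k,\kappa)$-stable* if

$$
\operatorname{tr}\mathcal T^i(I)\le\tfrac18\ \text{ for all } i\ge k,\qquad \sum_{i\ge0}\operatorname{tr}\mathcal T^i(I)\le\kappa,\qquad \operatorname{tr}\mathcal S(I)\le\kappa .
$$

Such a pair exists if and only if $\rho(\mathcal T)<1$. In [18], the norm $q$ of $\mathcal T$ induced by the Frobenius norm is assumed to be less than one, and rescaling makes $q\le\frac12$. In that case $\operatorname{tr}\mathcal T^i(I)\le nq^i$ and $\operatorname{tr}\mathcal S(I)\le n/\sigma_{\min}(\mathcal L)$. Hence $k=\lceil\log_2 8n\rceil$ suffices.

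### 2.2. Dissections and Lyapunov samplers

**Definition 2.2.** A *$w$-dissection* of an $n\times n$ matrix is a binary tree of height at most $2\log_2n$, together with a partition of the indices into sets $S_\nu$, one for each node, with $|S_\nu|\le w$. Empty sets are allowed. The entry $(a,b)$ must vanish unless the nodes containing $a$ and $b$ lie on a common path from the root to a leaf.

Recursive balanced separation gives a $w$-dissection for a matrix of bandwidth $w$, and from any tree decomposition of width less than $w$.

We access the standard Lyapunov equation only through the following interface.

**Definition 2.3.** A *Lyapunov sampler* for $A$ consists of two routines.

- **(V)** Given $\kappa$ and $p\in(0,\frac12)$, it fixes a number $\sigma\ge\kappa$ with $\sigma=(\kappa/p)^{O(1)}$, and then accepts or rejects. If $\operatorname{tr}\mathcal S(I)\le\kappa$, it rejects with probability at most $p$. If $\operatorname{tr}\mathcal S(I)>\sigma$, it accepts with probability at most $p$.
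- **(D)** Given $\sigma\ge\operatorname{tr}\mathcal S(I)$, a matrix $F$ and $\delta'\in(0,1)$, it draws independent samples from $\mathcal N(0,\tilde Y)$. Here $\tilde Y\succeq0$ satisfies $\|\tilde Y-\mathcal S(FF^T)\|_*\le\delta'\|F\|_F^2$.

## 3. The resampled stationary iteration

### 3.1. Relative accuracy

Let $\mathcal P$ be a positive map and let $Y_0\succeq0$. For $i=0,1,\dots$, conditionally on the past, perform the step

$$
\text{draw the } r \text{ columns of } Z_i \text{ independently from } \mathcal N(0,Y_i/r),\qquad Y_{i+1}=\mathcal P(Z_iZ_i^T). \tag{3.1}
$$

**Theorem 3.1 (Relative error of resampling).** Fix $H_0,\dots,H_{\ell-1}\succeq0$ and $\varepsilon\in(0,1]$, and set

$$
a=\sum_{i<\ell}\operatorname{tr}\big(H_i\mathcal P^i(Y_0)\big),\qquad \hat a=\sum_{i<\ell}\operatorname{tr}(H_iZ_iZ_i^T).
$$

Then $e^{-\varepsilon}a\le\hat a\le e^{\varepsilon}a$ with probability at least $1-4\exp(-\varepsilon^2r/(16\ell))$.

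*Proof.* Put $G_\ell=0$ and $G_i=H_i+\mathcal P^*(G_{i+1})\succeq0$. Define

$$
a_j=\sum_{i<j}\operatorname{tr}(H_iZ_iZ_i^T)+\operatorname{tr}(G_jY_j).
$$

Then $a_0=a$ and $a_\ell=\hat a$. Moreover, $a_{j+1}$ arises from $a_j$ by replacing $\operatorname{tr}(G_jY_j)$ with $\operatorname{tr}(G_jZ_jZ_j^T)$.

Given the past, the latter quantity has the law of $\sum_b\lambda_b\xi_b$. Here the $\lambda_b\ge0$ are the eigenvalues of $Y_j^{1/2}G_jY_j^{1/2}$, and the $\xi_b$ are independent copies of $\xi=\chi_r^2/r$. If $a=0$, then $\hat a=0$ almost surely. Otherwise, $a_{j+1}/a_j$ is conditionally a convex combination of $1$ and the $\xi_b$.

Let $0\le\theta\le r/4$ be an integer. The functions $x^{\theta}$ and $x^{-\theta}$ are convex, and $\mathbb E\xi^{\pm\theta}\ge1$. Jensen's inequality and conditioning therefore give

$$
\mathbb E(\hat a/a)^{\pm\theta}\le(\mathbb E\xi^{\pm\theta})^\ell .
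$$

The moments are

$$
\mathbb E\xi^{\theta}=\prod_{b=0}^{\theta-1}\Big(1+\frac{2b}r\Big),\qquad \mathbb E\xi^{-\theta}=\prod_{b=1}^{\theta}\Big(1-\frac{2b}r\Big)^{-1},
$$

and both are at most $e^{4\theta^2/r}$. Take $\theta=\lfloor\varepsilon r/(8\ell)\rfloor$. By Markov's inequality, each of the two tails has probability at most

$$
e^{4\ell\theta^2/r-\varepsilon\theta}\le e^{-\varepsilon\theta/2}\le e^{1/2}e^{-\varepsilon^2r/(16\ell)}.\qquad\square
$$

**Remark 3.2.** It matters that all columns are drawn from a common covariance. For $n=1$ and $\mathcal P=\mathrm{id}$, the last term in $\hat a$ has relative variance $(1+2/r)^\ell-1$. The average of $r$ independent one-column runs has relative variance $(3^\ell-1)/r$.

### 3.2. A self-validating solver

To absorb the errors of the sampler, we use the positive map

$$
\mathcal T_\eta(Y)=\mathcal T(Y)+\eta\operatorname{tr}(Y)\,I .
$$

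A draw from $\mathcal N(0,\mathcal T_\eta(ZZ^T))$ is implemented by calling (D) with $F=[N_1Z,\dots,N_MZ]$ and adding an independent draw from $\mathcal N(0,\eta\|Z\|_F^2I)$. The first draw in step 3 below is implemented in the same way, with $F=B$. The number $c_0$ is a sufficiently large absolute constant.

**Algorithm 1** (Resampled stationary iteration).

*Input:* $A,N_j,B$; guesses $k,\kappa$; tolerances $\varepsilon,\delta,p\in(0,1)$; an integer $0\le d\le n$.

*Output:* a rejection, or a factor $\hat Z$.

1. Run (V) with failure probability $p/4$, and reject if it does. Set
$$
\eta=\frac{\delta}{600\kappa^2\sigma},\quad \ell=k\Big\lceil\log_2\frac{64\kappa\sigma}\delta\Big\rceil,\quad r=\Big\lceil\frac{c_0\ell\,(d+\log(2/p))}{\varepsilon^2}\Big\rceil,\quad \delta'=\frac{p\eta}{12\kappa\ell r}.
$$
2. Run (3.1) with $\mathcal P=\mathcal T_\eta$ and $Y_0=I$. Reject unless $\|Z_k\|_F^2\le\frac13$ and $\sum_{i<k}\|Z_i\|_F^2\le3\kappa$.
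3. Run (3.1) afresh with $\mathcal P=\mathcal T_\eta$ and $Y_0=\mathcal S(BB^T)+\eta\|B\|_F^2I$. Return $\hat Z=[Z_0,\dots,Z_{\ell-1}]$.

**Theorem 3.3 (Approximation of the GLE solution).** Let $A$ be Hurwitz, let a Lyapunov sampler be given, and fix $H\succeq0$. If the GLE is $(k,\kappa)$-stable, then Algorithm 1 rejects with probability at most $p$. Whether or not it is, the probability that the algorithm returns a factor for which one of the following statements fails is at most $p$.

1. $\rho(\mathcal T)<1$.
2. $|\operatorname{tr}(H\hat Z\hat Z^T)-\operatorname{tr}(HX)|\le\varepsilon\operatorname{tr}(HX)+\delta\|H\|_2\|B\|_F^2$.
3. With $\vartheta=\sum_{i>d}\lambda_i(X)+\delta\|B\|_F^2$, all unit vectors $x$ satisfy
$$
\big|\,\|\hat Z^Tx\|_2-\|X^{1/2}x\|_2\big|\le\varepsilon\|X^{1/2}x\|_2+6\sqrt\vartheta .
$$

The algorithm calls (V) once. It calls (D) for at most $2\ell=\tilde O(k)$ matrices $F$, each with at most $\max\{m,Mr\}$ columns, and draws $r=\tilde O(k(d+1)/\varepsilon^2)$ samples per call.

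*Proof.* If $\operatorname{tr}\mathcal S(I)>\sigma$, the algorithm returns a factor with probability at most $p/4$. We may thus assume $\operatorname{tr}\mathcal S(I)\le\sigma$.

*Exact draws.* For positive definite $\Sigma_1,\Sigma_2$, the total variation distance between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is at most $\frac32\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F$ [10, Thm. 1.1]. The implemented and intended covariances both dominate $\eta\|Z\|_F^2I$, and they differ by at most $\delta'\kappa\|Z\|_F^2$ in the Frobenius norm. There are at most $2\ell r$ draws. At a cost of $p/4$ in probability, we may therefore assume that all draws are exact.

We apply Theorem 3.1 below to at most $9^d+4$ functionals, each with accuracy $\varepsilon/4$. By the choice of $r$, all these estimates hold with probability at least $1-p/2$. We work on this event.

*The test.* Put $t_i=\operatorname{tr}\mathcal T^i(I)$ and $s_i=\operatorname{tr}\mathcal T_\eta^i(I)\ge t_i$. Expanding $\mathcal T_\eta^i-\mathcal T^i$ gives

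$$
s_i=t_i+\eta\sum_{b<i}t_{i-1-b}\,s_b .
$$

If the GLE is $(k,\kappa)$-stable, it follows that $\sum_{i<k}s_i\le2\kappa$ and $s_k\le\frac18+2\eta\kappa^2\le\frac14$. Since $e^{1/4}<\frac43$, the test in step 2 is passed.

Conversely, if the test is passed, then $s_k\le\frac12$ and $\sum_{i<k}s_i\le4\kappa$. By (2.2), $\mathcal T_\eta^k$ at least halves the trace of every positive semidefinite matrix. Hence $\sum_{i\ge0}s_i\le8\kappa$, and statement 1 holds.

*The bias.* With $Y_0$ as in step 3, put

$$
X'=\sum_{i\ge0}\mathcal T_\eta^i(Y_0),\qquad \bar X=\sum_{i<\ell}\mathcal T_\eta^i(Y_0).
$$

We have $\operatorname{tr}Y_0\le2\sigma\|B\|_F^2$, and so $\operatorname{tr}X'\le16\kappa\sigma\|B\|_F^2$. Furthermore,

$$
X'-X=\eta\big(\|B\|_F^2+\operatorname{tr}X'\big)\sum_{i\ge0}\mathcal T^i(I),\qquad X'-\bar X=\mathcal T_\eta^\ell(X').
$$

Both matrices are positive semidefinite. By the choice of $\eta$ and $\ell$, each has trace at most $\delta\|B\|_F^2/4$. Thus

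$$
\|\bar X-X\|_*\le\tfrac12\delta\|B\|_F^2. \tag{3.2}
$$

Theorem 3.1 gives $|\operatorname{tr}(H\hat Z\hat Z^T)-\operatorname{tr}(H\bar X)|\le\frac\varepsilon2\operatorname{tr}(H\bar X)$. Together with (3.2), this proves statement 2.

*The uniform estimate.* Let $Q$ be the orthogonal projector onto the span of $d$ leading eigenvectors of $X$. Equip its range with the norm $\|\bar X^{1/2}\cdot\|_2$, noting that $\bar X\succ0$. The unit sphere has a $\frac14$-net with at most $9^d$ points, and the norm of a quadratic form is at most twice its largest modulus on this net [24, Ch. 4]. Applying Theorem 3.1 at each point of the net gives

$$
\big|\,\|\hat Z^TQx\|_2-\|\bar X^{1/2}Qx\|_2\big|\le\varepsilon\|\bar X^{1/2}Qx\|_2\quad\text{for all }x .
$$

By (3.2), $\operatorname{tr}((I-Q)\bar X)\le\vartheta$. Theorem 3.1, applied with $H_i=I-Q$, then gives $\|\hat Z^T(I-Q)\|_F^2\le\frac32\vartheta$. For a unit vector $x$ we obtain

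$$
\big|\,\|\hat Z^Tx\|_2-\|\hat Z^TQx\|_2\big|\le\sqrt{3\vartheta/2},\qquad \big|\,\|\bar X^{1/2}Qx\|_2-\|X^{1/2}x\|_2\big|\le2\sqrt\vartheta .
$$

Statement 3 follows from the triangle inequality. $\square$

Statement 2 holds whatever the rank of $X$. By the Courant–Fischer theorem, statement 3 gives relative approximations of all eigenvalues of $X$ that lie well above $\vartheta$.

**Remark 3.4.** Definition 2.1 is monotone in $k$ and $\kappa$, so the guesses can be eliminated. One lets $k$ and $\log_2\kappa$ run through the powers of two under a doubling time budget, with summable failure probabilities. Step 2 can likewise be used to test a proposed rescaling of the $N_j$.

## 4. Error certification

### 4.1. A computable error bound

Let $\tilde X=\tilde Z\tilde Z^T$, where $\tilde Z$ has $\tilde r$ columns and may come from any method. Its residual

$$
R=\mathcal L(\tilde X)+\Pi(\tilde X)+BB^T
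$$

has rank at most $\tilde m=m+(M+2)\tilde r$. A thin QR factorization and a small eigenvalue decomposition give a factorization $|R|=FF^T$ in $O(n\tilde m^2)$ operations, once $A\tilde Z$ and the $N_j\tilde Z$ are known. If $\rho(\mathcal T)<1$, the map $\mathcal G=-(\mathcal L+\Pi)^{-1}$ is positive, and we set $\Delta=\operatorname{tr}\mathcal G(|R|)$.

**Theorem 4.1 (Error certificate).** Let $A$ be Hurwitz, let $R\ne0$, and let a Lyapunov sampler be given. Run Algorithm 1 with $F$ in place of $B$, with $d=0$, and with accuracies $\varepsilon/8$ and $\varepsilon/(16\kappa)$ in place of $\varepsilon$ and $\delta$. Put $\hat\Delta=\|\hat Z\|_F^2/(1-\varepsilon/4)$. With probability at least $1-p$, either the algorithm rejects, or $\rho(\mathcal T)<1$ and

$$
\|X-\tilde X\|_2\le\|X-\tilde X\|_*\le\Delta\le\hat\Delta\le(1+\varepsilon)\Delta .
$$

For a $(k,\kappa)$-stable GLE, rejection has probability at most $p$. If $R$ is semidefinite, then $\Delta=\|X-\tilde X\|_*$. In general, $\Delta\le\|\mathcal G\|_{*\to*}\|R\|_*$.

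*Proof.* We have $X-\tilde X=\mathcal G(R)$. The assertions about $\Delta$ therefore follow from (2.2) and positivity.

Taking the trace of the equation satisfied by $\mathcal G(FF^T)$ gives $\|F\|_F^2\le2\|A\|_2\Delta\le2\kappa\Delta$. Theorem 3.3 with $H=I$ now yields $|\,\|\hat Z\|_F^2-\Delta|\le\varepsilon\Delta/4$, which proves the bounds on $\hat\Delta$. $\square$

Up to the factor $1+\varepsilon$, the certificate is thus at least as sharp as the best bound of the form "constant times $\|R\|_*$" for the nuclear-norm error. Exact stationary iterates have a semidefinite residual. For an indefinite residual, $\Delta$ may overestimate the error.

### 4.2. Arbitrary sparsity patterns

**Proposition 4.2.** Let $A$ be Hurwitz. Suppose that a solver, given $F$ and $\mathtt{tol}$, returns $Z$ with $\|\mathcal L(ZZ^T)+FF^T\|_*\le\mathtt{tol}$. Then (V) and (D) can each be implemented with one call to this solver.

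*Proof.* For (D), take $\mathtt{tol}=\delta'\|F\|_F^2/\sigma$ and multiply $Z$ by standard Gaussian vectors. The required accuracy follows from (2.2).

For (V), draw $g\sim\mathcal N(0,I)$ and call the solver with $F=g$ and $\mathtt{tol}=p^2/2$. Accept if $\|Z\|_F^2\le2\kappa n/p$, and set $\sigma=4\kappa n^2/p^3$.

To analyze this test, let $H=\mathcal S^*(I)$, so that $\operatorname{tr}H=\operatorname{tr}\mathcal S(I)$. Pairing the residual with $H$ gives

$$
\big|g^THg-\|Z\|_F^2\big|\le\tfrac12p^2\|H\|_2 .
$$

If $\operatorname{tr}H\le\kappa$, the test accepts whenever $\|g\|_2^2\le n/p$. This event has probability at least $1-p$.

For the converse, let $v$ be a leading unit eigenvector of $H$. With probability at least $1-p$ we have $|v^Tg|\ge p$. Then $g^THg\ge p^2\|H\|_2$, and hence $\|H\|_2\le2\|Z\|_F^2/p^2$. On this event, acceptance implies $\operatorname{tr}H\le\sigma$. $\square$

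Only residuals are used here, and they are cheap to check. Any Krylov or ADI solver is therefore admissible, and no spectral information about $A$ is needed. The cost depends on how fast that solver converges for the random right-hand sides.

**Remark 4.3.** Theorem 3.3 also certifies a reduced switched model directly. Let $(A_j,B_j,C_j)$ be the modes of the error system, with $A_1$ Hurwitz. For $\gamma>0$, take $A=A_1$, $N_j=\gamma(A_j-A_1)$ and $B=[B_1,\dots,B_M]$, and suppose that $\rho(\mathcal T)<1$. Completing the square gives

$$
A_jX+XA_j^T+B_jB_j^T\preceq\gamma^{-2}X .
$$

The reachability Gramian on $[0,t]$ along any switching signal is therefore at most $e^{t/\gamma^2}X$. With $H=\sum_jC_j^TC_j$ and zero initial states, we obtain a bound of the type proved by Redmann [22]:

$$
\|y(t)-\tilde y(t)\|_2^2\le e^{t/\gamma^2}\operatorname{tr}(HX)\,\|u\|_{L_2(0,t)}^2 .
$$

Theorem 3.3 estimates $\operatorname{tr}(HX)$ to relative accuracy, down to an additive error that enters the cost only logarithmically.

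## 5. A sampler with nearly linear cost

We now construct a sampler whose cost does not depend on the convergence of a low-rank solver.

### 5.1. Frequency-limited Gramians

Let $P(t)=P_0+tP_1$ be a complex pencil of order $n'$ that is invertible on $[-1,1]$, and let $E$ have at most $s$ columns. For an interval $J\subset[-1,1]$, put

$$
Y(J)=\int_JP(t)^{-1}EE^*P(t)^{-*}\,dt .
$$

We write $3J$ for the concentric interval of three times the length, intersected with $[-1,1]$.

**Lemma 5.1.** There is a positive measure $\mu$ on $[-1,1]$, absolutely continuous and of mass at most $n'$, with the following property. For every interval $J$ and all integers $L\ge1$ and $j\ge sL+2\mu(3J)$,

$$
\lambda_{j+1}(Y(J))\le9^{-L}\,\|Y([-1,1])\|_2 .
$$

*Proof.* The functions $f_y(t)=E^*P(t)^{-*}y$ form a subspace $\mathcal F$ of $L_2(-1,1)$ of dimension at most $n'$, and $y^*Y(J)y=\int_J\|f_y\|_2^2$. Define $d\mu=\sum_i\|\phi_i(t)\|_2^2\,dt$, where $(\phi_i)$ is an orthonormal basis of $\mathcal F$.

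The quadratic form $f\mapsto\int_{3J}\|f\|_2^2$ on $\mathcal F$ has trace $\mu(3J)$, so at most $2\mu(3J)$ of its eigenvalues exceed $\frac12$. Hence there is a subspace $\mathcal F_0$ of codimension at most $2\mu(3J)$ on which

$$
\int_{3J}\|f\|_2^2\le\int_{[-1,1]\setminus3J}\|f\|_2^2 .
$$

Let $c$ be the center of $J$, and put $C=-P_1^*P(c)^{-*}$. The resolvent identity reads $f_y(t)=f_y(c)+(t-c)f_{Cy}(t)$. We impose on $y$ the conditions

$$
f_{C^iy}(c)=0\quad(0\le i<L),\qquad f:=f_{C^Ly}\in\mathcal F_0 .
$$

These are at most $j$ linear conditions, and they imply $f_y=(t-c)^Lf$. Therefore

$$
\int_J\|f_y\|_2^2\le\Big(\frac{|J|}2\Big)^{2L}\int_{[-1,1]\setminus3J}\|f\|_2^2\le9^{-L}\int_{-1}^1\|f_y\|_2^2 .
$$

The claim follows from the Courant–Fischer theorem. $\square$

### 5.2. Nested reduced bases

Suppose that $P_0$ and $P_1$ have a common $w$-dissection of height $h$, and that $E$ has at most $w$ columns. For some $K\ge\max\{n',h+1,16\}$, assume

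$$
\|P_0\|_2+\|P_1\|_2\le\tfrac12,\qquad\|E\|_F\le\tfrac12,\qquad P(t)+P(t)^*\succeq\tfrac2KI\quad(|t|\le1). \tag{5.1}
$$

Every compression of $P(t)$ by an isometry then has an inverse of norm at most $K$.

Let $U_\nu$ be the union of the index sets in the subtree of $\nu$. Let $\partial_\nu$ be the union of the index sets of its proper ancestors. We collapse each maximal subtree with $|U_\nu|\le w$ into a leaf. The sets $U_\nu$ at a given depth are disjoint, so at most $1+2(h+1)n'/w$ nodes remain. Define

$$
E_\nu=\big[P_0[U_\nu,\partial_\nu],\ P_1[U_\nu,\partial_\nu],\ E[U_\nu,:]\big],\qquad x_\nu(t)=P(t)[U_\nu,U_\nu]^{-1}E_\nu .
$$

Then $\|E_\nu\|_2\le1$, and $E_\nu$ has at most $s=3(h+1)w$ columns. Finally, set

$$
\tau_\nu=K^{-7(1+\operatorname{depth}\nu)},\qquad L=\big\lceil\log_2\big(16K^{2+14(h+1)}\big)\big\rceil\le5K^2,\qquad j_0=s(L+2).
$$

**Algorithm 2** (Frequency-localized compression). Process the nodes from the leaves to the root. Each node $\nu$ receives a dyadic partition of $[-1,1]$ and an isometry $V_{\nu,J}$ for each of its intervals. Start from the common refinement of the partitions of the children $\nu',\nu''$, or from $[-1,1]$ at a leaf. Treat each interval $J$ as follows.

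1. Let $J'$ and $J''$ be the children's intervals containing $J$. Put $W=\operatorname{diag}(V_{\nu',J'},V_{\nu'',J''},I_{S_\nu})$. At a leaf, put $W=I$.
2. Form $\hat P(t)=W^*P(t)[U_\nu,U_\nu]W$ and $\hat E=W^*E_\nu$. With $\hat x=\hat P^{-1}\hat E$, compute $\hat Y=\int_J\hat x\hat x^*\,dt$.
3. If $\lambda_{j_0+1}(\hat Y)>\tau_\nu^2$, bisect $J$ and treat both halves.
4. Otherwise accept $J$. Let $Q$ consist of $j_0$ leading orthonormal eigenvectors of $\hat Y$, or of all of them if there are fewer, and set $V_{\nu,J}=WQ$.

The output is $\tilde Y=\sum_JW_J\hat Y_JW_J^*$, where the sum runs over the intervals of the root.

The isometries $V=V_{\nu,J}$ are never formed. We store $Q$, $V^*E_\nu$, $V^*P_i[U_\nu,U_\nu]V$ and $P_i[\partial_\nu,U_\nu]V$ for $i=0,1$. Since the two children are not coupled to each other, these matrices and the entries in the rows and columns $S_\nu$ suffice to assemble step 2.

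**Proposition 5.2.** Under (5.1), Algorithm 2 takes $\tilde O(n'w^2)$ bit operations, and $\|\tilde Y-Y([-1,1])\|_*\le K^{-6}$. Afterwards, $\operatorname{tr}\tilde Y$ and each sample from $\mathcal N(0,\operatorname{Re}\tilde Y)$ cost $\tilde O(n'w)$.

*Proof.* We regard $V$ and $W$ as piecewise constant functions of $t$, and write $|||\cdot|||$ for the $L_2(-1,1)$ norm of the Frobenius norm. We prove by induction from the leaves that

$$
e_\nu:=|||(I-VV^*)x_\nu|||\le K^3\tau_\nu .
$$

*Galerkin error.* For a child $\nu'$, the rows $U_{\nu'}$ of the equation for $x_\nu$ give

$$
x_\nu[U_{\nu'},:]=P[U_{\nu'},U_{\nu'}]^{-1}\big(E_\nu[U_{\nu'},:]-P[U_{\nu'},S_\nu]\,x_\nu[S_\nu,:]\big)=x_{\nu'}C(t).
$$

Here $\|C(t)\|_2\le1+\sqrt2K\le2K$, because $E_\nu[U_{\nu'},:]$ and $P_i[U_{\nu'},S_\nu]$ consist of columns of $E_{\nu'}$. Next,

$$
x_\nu-W\hat x=\big(I-W\hat P^{-1}W^*P[U_\nu,U_\nu]\big)(I-WW^*)x_\nu ,
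$$

and the first factor has norm at most $K$. The induction hypothesis therefore gives

$$
|||x_\nu-W\hat x|||\le2K^2(e_{\nu'}+e_{\nu''})\le4K^{-2}\tau_\nu\le\tau_\nu/4. \tag{5.2}
$$

At a leaf, the left-hand side is zero.

*Number of intervals.* Let $Y_\nu(J)=\int_Jx_\nu x_\nu^*\,dt$, and let $\mu_\nu$ be the corresponding measure from Lemma 5.1. The square roots of the eigenvalues of $Y_\nu(J)$ and $\hat Y$ are the singular values of the operators $\xi\mapsto\int_Jx_\nu\xi$ and $\xi\mapsto\int_JW\hat x\xi$. By (5.2), they differ by at most $\tau_\nu/4$.

If $\mu_\nu(3J)\le s$, then Lemma 5.1 gives $\lambda_{j_0+1}(Y_\nu(J))\le2K^29^{-L}\le\tau_\nu^2/16$. Thus $\lambda_{j_0+1}(\hat Y)\le\tau_\nu^2/4$, and $J$ is accepted. An interval of dyadic generation at least $L$ is also accepted, because then $\|\hat Y\|_2\le K^2|J|\le\tau_\nu^2/8$.

Within one generation, the intervals $3J$ cover almost every point at most three times. So at most $3|U_\nu|/s$ of them have measure greater than $s$, and at most $3L|U_\nu|/s$ bisections occur at $\nu$. Summing over the subtree, the partition of $\nu$ has at most

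$$
1+L|U_\nu|/w\le2Ln' \tag{5.3}
$$

intervals.

*Truncation error.* On an accepted interval, $\|(I-QQ^*)\hat Y(I-QQ^*)\|_2\le2\tau_\nu^2$, where the factor two leaves room for rounding. Hence

$$
|||(I-QQ^*)\hat x|||^2\le4Ln'^2\tau_\nu^2\le20K^4\tau_\nu^2 .
$$

Together with (5.2), this gives $e_\nu\le K^3\tau_\nu$ and completes the induction.

At the root, $x_\nu=P^{-1}E$, and both $|||x_\nu|||$ and $|||W\hat x|||$ are at most $K$. By (5.2), the error of the output is at most $2K\tau_\nu/4=K^{-6}/2$.

*Cost.* By (5.3), the number of tests over all nodes is $\tilde O(1+n'/w)$. Each involves matrices of order $\tilde O(\min\{n',w\})$ and at most $s$ right-hand sides. The Gramian $\hat Y$ is the upper right block of

$$
\int_J\begin{bmatrix}\hat P(t)&-\hat E\hat E^*\\0&\hat P(t)^*\end{bmatrix}^{-1}dt .
$$

By Lemma A.1 and Section A.2, each test costs $\tilde O(\min\{n',w\}w^2)$. This proves the bound for Algorithm 2.

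The trace of $\tilde Y$ is $\sum_J\operatorname{tr}\hat Y_J$. To sample, draw independent circular complex Gaussian vectors $c_J$ with covariance $\hat Y_J$, and return $\sqrt2\operatorname{Re}\sum_JW_Jc_J$. This sum is evaluated from the root downwards. At each node, the blocks belonging to $S_\nu$ are added to the result. For each interval of a child, the blocks coming from its subintervals are summed and multiplied by the child's $Q$. Every stored matrix is used once. $\square$

### 5.3. Application to the GLE

**Proposition 5.3.** Let $A$ be Hurwitz with a given $w$-dissection. Then there is a Lyapunov sampler for which (V) costs $\tilde O(nw^2)$. If $F$ has $f$ columns, then (D) costs $\tilde O(n(w+f)^2)$, plus $\tilde O(n(w+f))$ per sample.

*Proof.* For $\Omega\ge4\kappa$ and $K\ge\max\{2n,h+1,16\}$, define

$$
T(t)=\frac{\mathrm i\Omega tI-A}{4\Omega},\qquad P(t)=\begin{bmatrix}K^{-1}I&T(t)\\-T(t)^*&K^{-1}I\end{bmatrix}.
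$$

This pencil satisfies the conditions on $P$ in (5.1) and has a $2w$-dissection. The solution of $P(t)\binom{x}{y}=\binom b0$ satisfies

$$
y=T^*(K^{-2}I+TT^*)^{-1}b,\qquad\|x\|_2^2+\|y\|_2^2=b^*(K^{-2}I+TT^*)^{-1}b. \tag{5.4}
$$

We also need the estimate

$$
\|(\mathrm i\omega I-A)^{-1}\|_2\le2\|\mathcal S(I)\|_2\quad(\omega\in\mathbb R). \tag{5.5}
$$

It follows from the identity $2\operatorname{Re}\,v^*(\mathrm i\omega I-A)\mathcal S(I)v=1$ for unit vectors $v$.

*Routine (D).* Take $\Omega=\max\{4\kappa,8/\delta'\}$. For $|\omega|\ge\Omega$, the resolvent has norm at most $2/|\omega|$. Hence (2.1) gives

$$
\Big\|\mathcal S(FF^T)-\frac1{32\pi\Omega}\int_{-1}^1T^{-1}FF^TT^{-*}dt\Big\|_*\le\frac{\delta'}4\|F\|_F^2 .
$$

By (5.5), $\|T^{-1}\|_2\le8\Omega\sigma$. By (5.4), $\|y-T^{-1}b\|_2\le K^{-2}(8\Omega\sigma)^3\|b\|_2$.

Apply Proposition 5.2 with width $2w+f$ and $E=\binom F0/(2\|F\|_F)$, taking for $K$ a sufficiently large fixed power of $\Omega\sigma$. The real part of the lower right block of the output, multiplied by $\|F\|_F^2/(8\pi\Omega)$, is a covariance of the required accuracy.

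*Routine (V).* Take $\Omega=4\kappa$, $K=2^{16}\kappa^6/p^3$ and $\sigma=nK^2$. Put

$$
\Phi=\int_{-1}^1(K^{-2}I+TT^*)^{-1}dt,\qquad\beta=\min_{|t|\le1}\sigma_{\min}(T(t)).
$$

Draw $g\sim\mathcal N(0,I)$ and reject if $\|g\|_2^2>n/p$. Otherwise, (5.4) and Proposition 5.2 give $g^T\Phi g$ to within an error of $1$. Accept if the computed value is at most $2^{12}\kappa^5/p$.

If $\operatorname{tr}\mathcal S(I)\le\kappa$, then (5.5) gives $\beta\ge1/(32\kappa^2)$, and so $\|\Phi\|_2\le2^{11}\kappa^4$. The test then accepts with probability at least $1-p$.

If $\operatorname{tr}\mathcal S(I)>\sigma$, then (2.1) forces $\beta\le1/K$. Consequently $\sigma_{\min}(T)\le2/K$ on an interval of length $1/K$, and $\operatorname{tr}\Phi\ge K/5$. The matrix $\operatorname{Re}\Phi\succeq0$ thus has an eigenvalue of at least $K/(5n)$. With probability at least $1-p$, we obtain $g^T\Phi g\ge p^2K/(5n)>2^{13}\kappa^5/p$, and the test rejects. $\square$

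**Theorem 5.4 (Approximation and certification in nearly linear time).** Let $A$ be Hurwitz with a given $w$-dissection, and let the $N_j$ be arbitrary with $z$ nonzero entries in total. Put $r_0=k(d+1)/\varepsilon^2$. Then Algorithm 1, with all the guarantees of Theorem 3.3, runs in

$$
\tilde O\big(k\,n\,(w+m+Mr_0)^2+k\,r_0\,z\big)
$$

bit operations. The certificate of Theorem 4.1 satisfies the same bound with $d=0$ and with $m+(M+2)\tilde r$ in place of $m$, plus $\tilde O(\tilde rz)$ for the residual. The parameters $\kappa$, $1/\delta$ and $1/p$ enter only through logarithms.

*Proof.* Insert the costs from Proposition 5.3 into the call count of Theorem 3.3. Forming $F$ costs $O(r(z+Mn))$ operations per step. The matrix $A$ has $\tilde O(nw)$ nonzero entries, so the product $A\tilde Z$ is within the stated bound. Rounding errors are treated in Section A.2. $\square$

## 6. Limits of nearly linear certification

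The following reductions are unconditional. Their interpretation as lower bounds rests on the difficulty of finding short cycles.

**Theorem 6.1.** Fix integers $q\ge3$ and $c\ge1$. From a directed graph with $\mathsf e$ edges, one can construct the following instances in time $\tilde O(\mathsf e)$. Each has order and number of nonzero entries $O(\mathsf e)$.

1. A $(1,\mathsf e^{O(1)})$-stable equation with $\Pi=0$, in which $A$ is block triangular with blocks of order two. Any approximation of $\operatorname{tr}X$ within a factor $n^c$ decides whether the graph has a closed walk of length $q$.
2. Two $(O(\log\mathsf e),\mathsf e^{O(1)})$-stable GLEs with $A=-\frac12I$ and $M=2$. Their solution traces, to relative accuracy $\mathsf e^{-O(1)}$, determine the number of closed walks of length $q$.

*Proof.* Let $G$ be the adjacency matrix and $W=G^q$. After deleting isolated vertices and padding, we may assume that the number $v=O(\mathsf e)$ of vertices is a power of two.

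*Part 1.* Let $A$ be block lower bidiagonal with diagonal blocks $D,-I,\dots,-I,D$ and with $q$ subdiagonal blocks equal to $G$. Here

$$
D=\operatorname{diag}(-\alpha+\mathrm ia)_{a=1}^v,\qquad\alpha=v^{-C}.
$$

Let $B$ be the vector with ones in the first block and zeros elsewhere. Passing to real and imaginary parts gives a real instance of the stated form, with

$$
\operatorname{tr}X=\frac1{2\pi}\int_{\mathbb R}\|(\mathrm i\omega I-A)^{-1}B\|_2^2\,d\omega .
$$

Entry $b$ of the last block of $(\mathrm i\omega I-A)^{-1}B$ equals

$$
(1+\mathrm i\omega)^{1-q}\sum_a\frac{W_{ba}}{(\alpha+\mathrm i(\omega-a))(\alpha+\mathrm i(\omega-b))}.
$$

For $a\ne b$, one of the two factors in the denominator has modulus at least $\frac12$. These terms, and all entries of the other blocks, therefore have squared $L_2$ norm at most $v^{O(1)}\alpha^{-1}$. The term with $a=b$ has squared norm at least $W_{bb}^2v^{-O(1)}\alpha^{-3}$. These exponents depend only on $q$.

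For large $C$, the cases $\operatorname{tr}W=0$ and $\operatorname{tr}W\ge1$ are thus separated by a factor greater than $n^{2c}$. The resolvent is polynomially bounded, so $\operatorname{tr}\mathcal S(I)=v^{O(1)}$.

*Part 2.* Now $\mathcal S$ is the identity. Let $N_1$ and $N_2$ be the weighted adjacency matrices of an acyclic graph whose edges carry the labels $1$ and $2$. Let $B$ be the indicator vector of its source. Then $\operatorname{tr}X=\sum_u\|N_uB\|_2^2$, where $u$ runs over all words and $N_u$ is the corresponding product.

Join the source to a sink by two branches. The first branch consists of three parts:

- a binary tree that spells out a vertex $a$;
- $q$ layers of edges of $G$, all labelled $1$;
- an inverted binary tree that spells out the final vertex $b$.

The second branch is the same with $I$ in place of $G$, and its edges into the sink have weight $\theta=\pm1$. All other weights are one.

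The word $(a,1^q,b)$ gives the sink the value $W_{ba}+\theta\delta_{ab}$, and no other entry depends on $\theta$. The two traces are therefore integers of size $v^{O(1)}$ that differ by $4\operatorname{tr}W$. Finally, $\mathcal T$ is nilpotent of index $O(\log v)$, and the traces $\operatorname{tr}\mathcal T^i(I)$ are polynomially bounded. $\square$

In part 1, $\operatorname{tr}X$ is the nuclear-norm error of the approximation $\tilde X=0$, and every shifted linear system can be solved in linear time. Fast sparse solves alone thus do not give fast certification, unless closed walks can be detected in nearly linear time. Part 2 gives the same conclusion for a polylogarithmic dependence on $1/\varepsilon$ in Theorem 5.4. The case $q=3$ contains triangle detection in sparse graphs [2], for which we know of no nearly linear algorithm.

## 7. Conclusions and perspectives

Gaussian resampling makes the stationary iteration accurate in a relative sense, whatever the rank of the solution. It also allows the iteration to verify its own convergence. Combined with a sampler for matrices of small width, it yields error certificates at nearly linear cost without dissipativity, provided that the iteration contracts within polylogarithmically many steps.

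The results are complexity bounds, and we report no numerical experiments. The powers of the logarithms in Section 5 are large, so Proposition 4.2 is the more practical route when a low-rank solver converges quickly. For two-dimensional meshes, $w$ is of order $\sqrt n$ and Theorem 5.4 gives only a quadratic bound. A subquadratic bound for this case, and a deterministic counterpart of Theorem 4.1, are left open.

## References

1. T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *Proc. SODA*, 2020.
2. N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica* 17, 1997.
3. P. Benner, T. Breiten. Low rank methods for a class of generalized Lyapunov equations and related issues. *Numer. Math.* 124, 2013.
4. P. Benner, T. Damm. Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems. *SIAM J. Control Optim.* 49, 2011.
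5. J. K. Bennighof, R. B. Lehoucq. An automated multilevel substructuring method for eigenspace computation in linear elastodynamics. *SIAM J. Sci. Comput.* 25, 2004.
6. E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.* 7, 2009.
7. A. A. Casulli, D. Kressner, L. Robol. Computing functions of symmetric hierarchically semiseparable matrices. arXiv:2402.17369, 2024.
8. F. Cérou, P. Del Moral, A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. Henri Poincaré Probab. Stat.* 47, 2011.
9. T. Damm. Direct methods and ADI-preconditioned Krylov subspace methods for generalized Lyapunov equations. *Numer. Linear Algebra Appl.* 15, 2008.
10. L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
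11. J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM J. Numer. Anal.* 20, 1983.
12. A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10, 1973.
13. G. Hewer, C. Kenney. The sensitivity of the stable Lyapunov equation. *SIAM J. Control Optim.* 26, 1988.
14. N. J. Higham. *Functions of Matrices*. SIAM, 2008.
15. E. Jarlebring, G. Mele, D. Palitta, E. Ringh. Krylov methods for low-rank commuting generalized Sylvester equations. *Numer. Linear Algebra Appl.* 25, 2018.
16. C. S. Kenney, A. J. Laub. Small-sample statistical condition estimates for general matrix functions. *SIAM J. Sci. Comput.* 15, 1994.
17. H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.
18. M. Manucci, B. Unger. Model reduction for switched linear systems via generalized Lyapunov equations. arXiv preprint, 2026.
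19. S. Massei, D. Palitta, L. Robol. Solving rank-structured Sylvester and Lyapunov equations. *SIAM J. Matrix Anal. Appl.* 39, 2018.
20. I. Pontes Duff, S. Grundel, P. Benner. New Gramians for switched linear systems: reachability, observability, and model reduction. *IEEE Trans. Automat. Control* 65, 2020.
21. B. Rakhshan, G. Rabusseau. Tensorized random projections. *Proc. AISTATS*, 2020.
22. M. Redmann. Bilinear systems – a new link to $\mathcal H_2$-norms, relations to stochastic systems, and further properties. *SIAM J. Control Optim.* 59, 2021.
23. S. D. Shank, V. Simoncini, D. B. Szyld. Efficient low-rank solution of generalized Lyapunov equations. *Numer. Math.* 134, 2016.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Technical proofs

### A.1. Dense integrals

**Lemma A.1.** Let $P(t)=P_0+tP_1$ have order $j$. Suppose that $\|P(t)\|_2$ and $\|P(t)^{-1}\|_2$ are at most $K$ on $[a,b]\subset[-1,1]$, where $K\ge2$. Then $\int_a^bP(t)^{-1}dt$ can be computed with error at most $u$ in $j^3\operatorname{polylog}(jK/u)$ bit operations.

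*Proof.* Put $C=P(b)^{-1}P(a)$. For $s\ge0$ and $t=(a+sb)/(1+s)$, we have $sI+C=(1+s)P(b)^{-1}P(t)$. Hence $\|C\|_2\le K^2$ and $\|(sI+C)^{-1}\|_2\le K^2/(1+s)$. With this substitution, the integral becomes $(b-a)g(C)P(b)^{-1}$, where

$$
g(x)=\int_0^\infty\frac{ds}{(1+s)(s+x)}=\frac{\log x}{x-1}=\frac{2g(\sqrt x)}{1+\sqrt x}.
$$

We first compute the principal square root $R=C^{1/2}$. It is the upper right block of the matrix sign of $F_0=\begin{bmatrix}0&C\\I&0\end{bmatrix}$ [14, Ch. 5]. We use Newton's iteration $F_{i+1}=(F_i+F_i^{-1})/2$. Define

$$
\varphi(\theta)=F_0(\cos^2\theta\,I+\sin^2\theta\,F_0^2)^{-1}.
$$

Then $\|\varphi\|_2\le K^4$ and $\|\varphi'\|_2\le2K^8$. For a scalar argument $x$, this function is the Poisson kernel with parameter $(x-1)/(x+1)$ at the angle $2\theta$. Averaging over roots of unity gives the rational identities

$$
F_i=2^{-i}\sum_{l=1}^{2^i}\varphi\big(l\pi2^{-i}\big),\qquad F_i^{-1}=2^{-i}\sum_{l=1}^{2^i}\varphi\big((l-\tfrac12)\pi2^{-i}\big).
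$$

The mean of $\varphi$ over $[0,\pi]$ is the sign of $F_0$. Thus all iterates and their inverses have norm at most $K^4$, and the error after $i$ steps is at most $2\pi K^82^{-i}$. So $O(\log(K/u))$ steps suffice. Each step amplifies a small perturbation by a factor $O(K^8)$, so polylogarithmic precision is enough.

For real $\omega$, we have $(\mathrm i\omega I+R)^{-1}=(R-\mathrm i\omega I)(C+\omega^2I)^{-1}$, which has norm at most $2K^6$. By the maximum principle, the same bound holds for $(sI+R)^{-1}$ whenever $\operatorname{Re}s\ge0$. We may therefore truncate the integral for $g(R)$ to $O(\log(K/u))$ intervals of the form $[2^l,2^{l+1}]$. On each of them, the Taylor series of the integrand about the midpoint converges with ratio $\frac13$, and we integrate $O(\log(K/u))$ terms.

Altogether, this takes polylogarithmically many products and inversions of matrices with condition number $(K/u)^{O(1)}$. $\square$

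### A.2. Rounding errors

We use floating-point arithmetic with unit roundoff $u$.

In Algorithm 2, we compute Hermitian eigenvalue decompositions with backward error $K^{O(1)}u$, for instance by the classical Jacobi method. Each computed $Q$ is then within $K^{O(1)}u$ of an exact isometry. We define all quantities in Proposition 5.2 from these exact isometries.

Each level of the tree involves a bounded number of products of matrices of bounded norm. By Lemma A.1, the stored coefficients and the computed Gramians thus have errors $K^{O(h+1)}u$. Let $\log(1/u)$ be a sufficiently large multiple of $(h+1)\log K$. Then the two facts about the tests that the proof uses remain valid:

- an interval with $\lambda_{j_0+1}(\hat Y)\le\tau_\nu^2/4$ is accepted;
- an accepted interval satisfies $\|(I-QQ^*)\hat Y(I-QQ^*)\|_2\le2\tau_\nu^2$.

The remaining errors fit into the factor two left in the final estimate.

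In Algorithm 1, we regard each computed $Z_i$ as a rounded copy of an exact Gaussian sample with the implemented covariance. Outside an event of probability $p/2$, all Gaussian variates are polynomially bounded in the parameters. Moreover, because of the isotropic term, $\|Z_i\|_F$ is at least an inverse polynomial times the norm of the preceding factor.

Rounding is therefore a relative perturbation of $Z_i$ of size $u$ times a polynomial in the parameters. Its effect on the next covariance is absorbed in $\delta'$, and its effect on the output is absorbed in the slack in (3.2). We run the algorithm with $p/2$ in place of $p$ to account for the exceptional event. Rounding errors in the factor of $|R|$ are absorbed in the same way, since $\Delta\ge\|R\|_*/(2\kappa)$ and $\mathcal G$ is polynomially bounded once the tests are passed. In all cases, polylogarithmically many bits suffice.
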